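\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Eb}{\overline{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\col}{{\rm col}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The cost of unknown regression coefficients for inference about the tail weight of multivariate Student $t$ errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An unknown location costs nothing asymptotically when one tests the tail weight of a Student $t$ distribution. We determine how far this extends to a regression with $n$ observations, $p$ regressors and unrestricted coefficients. The dimension of the response and the tail weight $\nu>0$ are fixed but arbitrary. For every sequence of deterministic designs of rank $p$, the classical power envelope is attainable if and only if $p/n\to0$. For independent centered Gaussian regressor vectors with arbitrary covariance and $p/n\to\gamma\in(0,1)$, we find the exact cost. The residual experiment is locally asymptotically normal with an explicit information, and there is no phase transition in $\gamma$. Tests and one-step estimators based on the integrated likelihood attain the resulting bounds.
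\end{abstract}

\section{Introduction}

The standard Student $t$ law on $\R^k$ with tail weight $\nu>0$ has density
$$f(z)=c_{\nu,k}\,(1+|z|^2/\nu)^{-(\nu+k)/2}.$$
It is the law of $\sqrt V Z$, where $Z$ is standard Gaussian and $\nu/V$ is an independent $\chi^2_\nu$ variable. Ley and Neven (2013) constructed locally asymptotically maximin tests about $\nu$ when location and scatter are unknown. The two nuisance parameters behave differently. Ignorance of the scatter reduces power. Ignorance of the location does not, because its score is odd and the other scores are even.

In applications the location is usually a regression function (Lange \emph{et al.}, 1989), as when returns are adjusted for factors or panels for fixed effects. One then observes $x_i\in\R^p$ and
\begin{equation}\label{model}
Y_i=\mu+B'x_i+\Sigma^{1/2}\eps_i,\qquad i=1,\dots,n,
\end{equation}
where the $\eps_i$ are independent with density $f$ and $B\in\R^{p\times k}$ is unrestricted. The information matrix is block diagonal for every $p$. Yet for $p=n$ the errors can be fitted away completely. How much can be learned about $\nu$ in between?

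Earlier work answers neighboring questions. Mammen (1996) showed that the empirical distribution of residuals can be biased at the root-$n$ scale unless $p^2/n\to0$. When $p$ is proportional to $n$, the error in estimating the \emph{coefficients} is known to first order (El Karoui \emph{et al.}, 2013; Bean \emph{et al.}, 2013; Donoho and Montanari, 2016; Barbier \emph{et al.}, 2019). Dicker and Erdogdu (2017) give root-$n$ theory for variance components. Lee and Deb (2026) obtain the efficiency bound for a parameter of a prior on the coefficients when $p\ll n^{2/3}$. For Student errors, Ng \emph{et al.} (2026) find by simulation that profile and adjusted profile estimators of $\nu$ deteriorate as $p/n$ grows, and they leave the role of this ratio open. To our knowledge, no efficiency bound for the tail weight was known when $p$ is proportional to $n$.

\subsection{Optimal tests via the residual experiment}

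We prove two main results, for fixed $k$ and every $\nu>0$.

The first holds for all deterministic designs of rank $p$, with no condition on leverages. The power found by Ley and Neven remains attainable if and only if $p=o(n)$.

The second gives the exact bound for centered Gaussian regressors with $p/n\to\gamma\in(0,1)$. Consider a single observation $\sigma\eps+\sqrt\tau Z$, with $\eps\sim f$ independent of $Z$. There is exactly one $\tau_\gamma>0$ at which, for $\sigma=1$, its location information equals $(\gamma/\tau_\gamma)I_k$. Let $\mathbf I$ be its $3\times3$ information matrix for $(\nu,\sigma,\tau)$ at $(\nu,1,\tau_\gamma)$. The efficient information per observation for $\nu$ in (\ref{model}) is then $\Gamma^*_\gamma$, where
\begin{equation}\label{formula}
\frac1{\Gamma^*_\gamma}=\Big[\Big(\mathbf I-{\rm diag}\big(0,0,\tfrac{k\gamma}{2\tau_\gamma^2}\big)\Big)^{-1}\Big]_{11}.
\end{equation}
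For $k=1$, the equation for $\tau_\gamma$ appears in Bean \emph{et al.} (2013), where it gives the best error of an M-estimator under log-concave noise.

By the Hunt--Stein theorem, it is enough to study the responses modulo the column space of the design. We prove that the Student score, conditionally on these residuals, is asymptotically Gaussian. For Gaussian regressors we use the cavity method (Talagrand, 2011). The idea of controlling a posterior through the gain from one more observation is taken from Reeves and Pfister (2019). Here there is no proper prior, the posterior is not log-concave, and the errors need not have a mean. Uniqueness and stability of the cavity equations follow from the self-decomposability of the Student law.

\subsection{Plan of the paper}

Section 2 establishes local asymptotic normality. Section 3 constructs the optimal tests and proves the threshold $p=o(n)$. Section 4 treats estimation. The longer proofs are in the Appendix.

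\section{Local asymptotic normality of the residual experiment}

\subsection{Notation and assumptions}

Let $X$, $Y$ and $\eps$ be the matrices with rows $x_i'$, $Y_i'$ and $\eps_i'$. When no confusion can arise, $\eps$ also denotes a single error. We consider two kinds of design.
\begin{itemize}
\item[(D0)] $X$ is deterministic of rank $p$, and $p/n\to\gamma=0$. We drop $\mu$; an intercept, if wanted, is a column of $X$.
\item[(D1)] The $x_i$ are i.i.d.\ $\mathcal N_p(0,\Omega_n)$ and independent of the errors, $\Omega_n$ is any positive definite matrix, and $p/n\to\gamma\in(0,1)$.
\end{itemize}
Write $\theta=(\eta,\nu)$, where $\eta={\rm vech}\,\Sigma$ under (D0) and $\eta=(\mu,{\rm vech}\,\Sigma)$ under (D1). Matrix norms are Frobenius norms, and $A\cdot K=\tr(AK)$ for symmetric matrices.

For a $k\times k$ covariance matrix $\tau$, let $R=\eps+\xi$, where $\eps\sim f$ and $\xi\sim\mathcal N(0,\tau)$ are independent. Denote expectation in this model by $\E_\tau$, conditional expectation given $R$ by a bar, and the density of $R$ by $f_\tau=e^{\ell}$. Put
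$$H=-\nabla^2\ell(R),\qquad J(\tau)=\E_\tau H,\qquad s=\frac{\nabla^2f_\tau(R)}{2f_\tau(R)}.$$
Thus $J(\tau)$ is the location information and $s$ is the score for $\tau$. For symmetric $A$ and $g\in L^2(f)$, let
$$\mathcal IA=\E_\tau[s\,(s\cdot A)],\qquad b(g)=\E_\tau[\bar g\,s],\qquad \|g\|^2=\E g(\eps)^2.$$

\begin{lemma}\label{fixed}
For all $\nu>0$, $k\ge1$ and $\gamma\in(0,1)$, the equation $\tau J(\tau)=\gamma I_k$ has exactly one positive definite solution. It has the form $\tau_\gamma I_k$, with $\tau_\gamma$ continuous in $\gamma$. At this solution, the operator
$$\mathcal D=\frac{\gamma}{2\tau_\gamma^2}\,{\rm Id}-\mathcal I$$
is positive definite on the symmetric matrices.
\end{lemma}

For centered $g,g'\in L^2(f)$ and $\tau=\tau_\gamma I_k$, define
\begin{equation}\label{Gamma}
\Gamma_\gamma(g,g')=\E_\tau[\bar g\,\bar g']+b(g)\cdot\mathcal D^{-1}b(g'),
\end{equation}
and set $\Gamma_0(g,g')=\E[g(\eps)g'(\eps)]$. These forms are bounded and invariant under orthogonal maps of $\R^k$. They are positive definite, because Gaussian convolution is injective.

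\subsection{The ULAN property}

Let $\F_n$ be generated by $X$ and by the columns of $Y$ modulo $\col X$. The law of these data does not depend on $B$. Their likelihood is the integrated likelihood, which for Gaussian errors is the restricted likelihood (Harville, 1974):
$$L_n(\theta)=\int\prod_{i=1}^n|\Sigma|^{-1/2}f\big(\Sigma^{-1/2}(Y_i-\mu-B'x_i)\big)\,dB,$$
where $|\Sigma|$ is the determinant. The main technical result is a conditional central limit theorem.

\begin{proposition}\label{clt}
Let $g\in L^2(f)$ be centered. Assume either (D1), or (D0) with $g$ even. Put $S=n^{-1/2}\sum_ig(\eps_i)$ and $T=\E[S|\F_n]$. Then $T\to\mathcal N(0,\Gamma_\gamma(g,g))$ in law and, for every $t\in\R$,
$$\E[e^{it(S-T)}|\F_n]\to\exp\{-\tfrac12t^2(\|g\|^2-\Gamma_\gamma(g,g))\}\quad\text{in probability.}$$
\end{proposition}

Let $g_1,g_2,\dots$ be the Student scores for the coordinates of $\theta$, written as functions of $\eps$. Put $\Gamma(\theta)=(\Gamma_\gamma(g_a,g_c))_{a,c}$ and $\Delta_n(\theta)=n^{-1/2}\nabla\log L_n(\theta)$.

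\begin{theorem}\label{ulan}
Assume (D0) or (D1). Under $\theta$, we have $\Delta_n(\theta)\to\mathcal N(0,\Gamma(\theta))$ in law. For $\theta_n=\theta+n^{-1/2}h_n$ with $h_n$ bounded,
\begin{align}
\log\frac{L_n(\theta_n)}{L_n(\theta)}&=h_n'\Delta_n(\theta)-\tfrac12h_n'\Gamma(\theta)h_n+o_\PP(1),\label{lan}\\
\Delta_n(\theta_n)&=\Delta_n(\theta)-\Gamma(\theta)h_n+o_\PP(1).\label{lin}
\end{align}
\end{theorem}

\begin{proof}
Take $B=0$ and, along a subsequence, $h_n\to h$. Let $\Lambda$, $S(\theta)$ and $\Gamma^0$ be the likelihood ratio, central sequence and information of the complete sample. By Theorem 1 of Ley and Neven (2013),
$$\log\Lambda=h'S(\theta)-\tfrac12h'\Gamma^0h+o_\PP(1),\qquad S(\theta_n)=S(\theta)-\Gamma^0h+o_\PP(1).$$
By contiguity, $\Lambda$ is uniformly integrable. So is $S(\theta_n)\Lambda$, because $\E_{\theta_n}|S(\theta_n)|^2$ is bounded. Moreover,
$$\frac{L_n(\theta_n)}{L_n(\theta)}=\E[\Lambda|\F_n],\qquad \Delta_n(\theta_n)=\frac{\E[S(\theta_n)\Lambda|\F_n]}{\E[\Lambda|\F_n]}.$$
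By Proposition \ref{clt} and the Cram\'er--Wold device, $\Delta_n(\theta)=\E[S(\theta)|\F_n]$ has the stated limit, and the conditional law of $S(\theta)-\Delta_n(\theta)$ tends to $\mathcal N(0,\Gamma^0-\Gamma(\theta))$ in probability. Uniform integrability allows us to evaluate both conditional expectations under this Gaussian law. This gives (\ref{lan}) and (\ref{lin}).
\end{proof}

\section{Locally and asymptotically maximin tests}

\subsection{Preliminary estimators}

Call an estimator \emph{invariant} if it depends only on $\F_n$ and, possibly, on independent randomization.

\begin{lemma}\label{pilot}
Under (D0) with $\nu=\nu_0$ given, there is an invariant root-$n$ consistent estimator of $\Sigma$. Under (D1), there is an invariant root-$n$ consistent estimator of the whole of $\theta$.
\end{lemma}

Any such estimator can be used below. We round it to a grid of mesh $n^{-1/2}$ in the parameter space. Lemma 4.4 of Kreiss (1987) then allows it to be substituted for $\theta_n$ in (\ref{lin}).

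\subsection{The efficient central sequence}

Partition $\Delta_n$ and $\Gamma$ according to $(\eta,\nu)$, and put
$$\Delta_n^*=\Delta_{n,\nu}-\Gamma_{\nu\eta}\Gamma_{\eta\eta}^{-1}\Delta_{n,\eta},\qquad \Gamma^*_\gamma=\Gamma_{\nu\nu}-\Gamma_{\nu\eta}\Gamma_{\eta\eta}^{-1}\Gamma_{\eta\nu}>0.$$
For $\gamma=0$, this is the efficient information of Ley and Neven.

By orthogonal invariance, the location scores and the traceless scatter scores are $\Gamma_\gamma$-orthogonal to all radial functions. Hence only the scale $\sigma$ matters, and $\Gamma_\gamma^*$ depends on $(\nu,k,\gamma)$ alone. For radial $g$, both $b(g)$ and $\mathcal DI_k$ are multiples of $I_k$. So for $\gamma>0$, (\ref{Gamma}) becomes
$$\Gamma_{ac}=\mathbf I_{ac}+\frac{\mathbf I_{a\tau}\mathbf I_{c\tau}}{k\gamma/(2\tau_\gamma^2)-\mathbf I_{\tau\tau}},\qquad a,c\in\{\nu,\sigma\}.$$
This is a Schur complement, and (\ref{formula}) follows.

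\subsection{Optimal tests and the cost of the coefficients}

Fix $(\eta,\nu_0)$ and $\alpha\in(0,1)$. Let $\E_{B,a,h}$ denote expectation at $(B,\eta+n^{-1/2}a,\nu_0+n^{-1/2}h)$. A sequence of tests $\phi_n$ has \emph{asymptotic level $\alpha$} if $\limsup_n\sup_B\E_{B,a,0}\phi_n\le\alpha$ for all $a$. Its \emph{guaranteed power} is
$$\pi(h)=\inf_a\liminf_n\inf_B\E_{B,a,h}\phi_n.$$
The competing tests need not be invariant. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$, and put
$$\mathcal T_n=\Delta_n^*(\hat\eta,\nu_0)\big/\sqrt{\Gamma_\gamma^*}.$$

\begin{theorem}\label{tests}
Assume (D0) or (D1).
\begin{itemize}
\item[(i)] Under $(B,a,h)$, $\mathcal T_n\to\mathcal N(h\sqrt{\Gamma_\gamma^*},1)$ in law, uniformly in $B$.
\item[(ii)] Every sequence of tests of asymptotic level $\alpha$ satisfies
$$\pi(h)\le\Phi\big(|h|\sqrt{\Gamma_\gamma^*}-z_\alpha\big),\qquad \min_\pm\pi(\pm h)\le\PP\big(|\mathcal N(h\sqrt{\Gamma^*_\gamma},1)|>z_{\alpha/2}\big).$$
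\end{itemize}
Hence the one-sided and two-sided tests based on $\mathcal T_n$ are locally and asymptotically maximin.
\end{theorem}

\begin{theorem}\label{threshold}
\begin{itemize}
\item[(i)] Take any sequence of deterministic designs of rank $p\le n$, with $\mu$ dropped, and any $h\ne0$. Tests of asymptotic level $\alpha$ with $\pi(h)=\Phi(|h|\sqrt{\Gamma^*_0}-z_\alpha)$ exist if and only if $p/n\to0$.
\item[(ii)] There is $c=c(\nu,k)>0$ such that $0<\Gamma^*_\gamma\le\Gamma^*_0-c\gamma$ for all $\gamma\in(0,1)$.
\end{itemize}
\end{theorem}

\section{Efficient estimation and concluding remarks}

Let $\hat\theta=(\hat\eta,\hat\nu)$ be the rounded estimator of Lemma \ref{pilot}. Its one-step update is $\hat\nu_*=\hat\nu+n^{-1/2}\Delta_n^*(\hat\theta)/\Gamma_\gamma^*(\hat\nu)$.

\begin{theorem}\label{estim}
Under (D1), $\sqrt n(\hat\nu_*-\nu_n)\to\mathcal N(0,1/\Gamma^*_\gamma)$ in law along every sequence $(\eta_n,\nu_n)=\theta+O(n^{-1/2})$, uniformly in $B$. No estimator has this property with a smaller variance.
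\end{theorem}

Under (D1), Proposition \ref{clt} covers every score $g$. Thus (\ref{Gamma}) also gives the information for any other regular perturbation of the Student law.

Two questions are left open. We do not determine the exact bound for non-Gaussian designs with $p$ proportional to $n$. Also, although $\Delta_n$ is a posterior mean that can be approximated by Gibbs sampling, we prove no bound on the computing time.

\appendix
\section{Proofs}

For every multi-index $j$,
\begin{equation}\label{ratio}
|\partial^jf|\lesssim f,\qquad (1+|\xi|)^{-\nu-k}\lesssim\frac{f(r-\xi)}{f(r)}\lesssim(1+|\xi|)^{\nu+k}.
\end{equation}
In particular, all derivatives of $\log f$ and $\ell$ are bounded, which justifies the integrations by parts below. The Fourier transform $\hat f$ is positive, since $f$ is a Gaussian scale mixture.

\subsection{Proof of Lemma \ref{fixed}}

\emph{Scalar solutions.} The inverse gamma law is self-decomposable (Halgreen, 1979): for $c\in(0,1)$, $V$ has the law of $c^2V$ plus an independent nonnegative variable. Hence $\eps$ has the law of $c\eps+\zeta$, with $\zeta$ independent and nondegenerate. Adding independent noise decreases Fisher information, so $J(\tau)\preceq c^{-2}J(\tau/c^2)$. Therefore
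\begin{equation}\label{mono}
a\mapsto aJ(a\tau)\ \text{ is nondecreasing in the Loewner order.}
\end{equation}
Its trace increases strictly. Indeed, equality would make the location score of $c\eps+\xi$ equal to that of $c\eps+\xi+\zeta$ almost surely. The former would then be periodic, which is impossible for a probability density.

The scalar matrix $aJ(aI_k)$ is continuous in $a$. It tends to $0$ as $a\to0$, because $J(aI_k)\preceq J(0)$. It is the information of $\eps/\sqrt a+Z$, so it is at most $I_k$, and by lower semicontinuity it tends to $I_k$ as $a\to\infty$. Thus there is a unique scalar solution, continuous in $\gamma$.

\emph{No other solutions.} The heat equation and integration by parts show that the derivative of $J$ in a direction $A$ is $-\E_\tau[HAH]$. Differentiating (\ref{mono}) gives
\begin{equation}\label{stab}
\E_\tau[H\tau H]\preceq J(\tau).
\end{equation}
Let $\tau$ be any solution. After a rotation it is diagonal, with $J_{jj}=\gamma/\tau_j$. Suppose that $\tau_1\ne\tau_2$. Differentiate $J(O\tau O')=OJ(\tau)O'$ along rotations $O$ of the first two coordinates. The $(1,2)$ entry reads
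$$(\tau_1-\tau_2)\E_\tau[H_{11}H_{22}+H_{12}^2]=J_{22}-J_{11},$$
so that $\tau_1\tau_2\E_\tau[H_{11}H_{22}+H_{12}^2]=\gamma$. By (\ref{stab}), $\E_\tau[\tau_j^2H_{jj}^2+\tau_1\tau_2H_{12}^2]\le\gamma$ for $j=1,2$. Combining these gives $\E_\tau(\tau_1H_{11}-\tau_2H_{22})^2\le0$. But at $R=0$,
$$\tau_jH_{jj}=\E_\tau[\tau_j/(\tau_j+V)\mid R=0],$$
which differs for $j=1$ and $j=2$. This contradicts the continuity of $H$.

\emph{Positivity of $\mathcal D$.} For $v=A\nabla\ell$ we have $2s\cdot A={\rm div}(f_\tau v)/f_\tau$. Integrating by parts twice,
$$4\E_\tau(s\cdot A)^2=\E_\tau\tr(AHAH)+\E_\tau[v'Hv].$$
Take $\tau=\tau_\gamma I_k$. The first term is at most $\tr(A^2\E_\tau H^2)\le\gamma|A|^2/\tau_\gamma^2$, by (\ref{stab}). Since
\begin{equation}\label{tweedie}
\Cov(\xi|R)=\tau-\tau H\tau
\end{equation}
is positive definite, $H\prec I_k/\tau_\gamma$. For $A\ne0$, the second term is therefore strictly less than $\E_\tau|v|^2/\tau_\gamma=\gamma|A|^2/\tau_\gamma^2$. Hence $A\cdot\mathcal DA>0$. \qed

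\subsection{Proof of Proposition \ref{clt} under (D0)}

It suffices to show that $\E\Var(S|\F_n)\to0$. By the Stone--Weierstrass theorem, the functions $g(z)=e^{-z'Az}$ with $A\succ0$ span a dense subspace of the even functions in $L^2(f)$. Centering does not affect conditional variances, so we may take such a $g$. Write $v_i=B'x_i$, and put
$$U(\eps)=\sup_B\sum_i\{g(\eps_i-v_i)-g(\eps_i)\}.$$
Since $U+\sum_ig(\eps_i)$ is $\F_n$-measurable, it is enough to prove that $\Var\,U=o(n)$.

Let $m(v)=\E g(\eps_1-v)$. We first show that
\begin{equation}\label{ulln}
\sup_B\Big|\sum_i\{g(\eps_i-v_i)-m(v_i)\}\Big|=o_\PP(n).
\end{equation}
Fix $K$. Classify $B$ by the position of every coordinate of every $v_i$ relative to a grid of mesh $1/K$ on $[-K,K]$. The classes are cut out by $O(n)$ half-spaces in dimension $pk=o(n)$, so there are $e^{o(n)}$ of them. Hoeffding's inequality and a union bound give (\ref{ulln}) over one representative of each class. Within a class, $g(\eps_i-v_i)$ varies by at most $C/K+\sup_{|v|\ge K}g(\eps_i-v)$. The mean of this bound tends to $0$ as $K\to\infty$, and (\ref{ulln}) follows.

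The function $m$ vanishes at infinity. It has its unique maximum at $0$, because $\hat f\hat g>0$. If $(\hat v_i)$ attains $U$ within $1/n$, then (\ref{ulln}) gives $\sum_i\E(|\hat v_i|^2\wedge1)=o(n)$. Replacing $\eps_i$ by an independent copy lowers $U$ by at most $C(|\hat v_i|\wedge1)+1/n$, as one sees by keeping the same $\hat v$. The one-sided Efron--Stein inequality (Boucheron \emph{et al.}, 2013, Theorem 3.1) bounds $\Var\,U$ by the sum of the mean squares of these decreases. This sum is $o(n)$. \qed

\subsection{Proof of Proposition \ref{clt} under (D1)}

Only $\col X$ matters, so take $x_i\sim\mathcal N(0,I_p/p)$, $\mu=0$ and $\Sigma=I_k$. By approximation in $L^2(f)$, assume that $g$ and all its derivatives are bounded.

We let $p\to\infty$ and allow $n$ to vary. Write $\gamma_n=p/n$. Let $\Eb$ denote expectation followed by averaging over $n\in p\mathcal J$, where $\mathcal J\subset(1,\infty)$ is any fixed compact interval of positive length.

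Define $\beta\in\R^{p\times k}$ by $\beta'x_i+\eps_i=0$ for $i\le p$, and put $y_i=\beta'x_i+\eps_i$ for all $i$. Then $\F_n=\sigma(x_i,y_i:i\le n)$ is a filtration. Given $\F_n$, $\beta$ has density proportional to $\prod_{i\le n}f(y_i-\beta'x_i)$. Write $\av\cdot_n$, $\Var_n$ and $\Cov_n$ for this posterior. Covariances are bilinear, and variances of matrices are summed over entries. Put
$$\delta_n=\beta-\av\beta_n,\qquad Q_n=\delta_n'\delta_n/p,\qquad \tau_n=\av{Q_n}_n,\qquad d_n=\av\beta_{n+1}-\av\beta_n,$$
and let $C_n$ be the posterior covariance matrix of ${\rm vec}\,\beta$. Finally, let
$$S_n=p^{-1/2}\sum_{i\le n}g(\eps_i),\quad\varphi_n=e^{itS_n},\quad m_n=\av{\varphi_n}_n,\quad\kappa_n=\sqrt p\,\Cov_n(\varphi_n,Q_n).$$
All bounds are uniform for bounded $t$, and we often drop the index $n$. Since $X\delta=\av\eps-\eps$, the quantities $\delta_n$, $\tau_n$ and $m_n$ are symmetric in the $n$ pairs $(x_i,\eps_i)$.

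\medskip\noindent\textbf{Step 1: tails.} \emph{There are $K,c>0$ such that, for each $j$,}
\begin{equation}\label{tails}
\E[(1+|Q|)^j;\ |Q|>K]=O(e^{-cp}).
\end{equation}
We treat one column of $y$ at a time. Choose $a>0$ with $(1-2a)n\ge(1+a)p$ on $p\mathcal J$. Let $\tilde\beta$ minimize the $\lceil(1-a)n\rceil$-th smallest absolute residual, and let $e$ be the same order statistic of the absolute errors. Then $|x_i'(\tilde\beta-\beta)|\le2e$ on a set $I$ of at least $(1-2a)n$ indices. Hence
$$|\tilde\beta-\beta|\le2e\sqrt n\big/\min_I\sigma_{\min}(X_I).$$
For large $u$, $\PP(e>u)\le2^n(Cu^{-\nu})^{an}$. Also $\PP(\sigma_{\min}(X_I)\le1/u)\le(C/u)^{|I|-p+1}$ (Chen and Dongarra, 2005, Lemma 4.1). A union bound over $I$ shows that $N=|\tilde\beta-\beta|/\sqrt p$ satisfies $\PP(N>u)\le(C/u)^{cp}$. Since $|\delta|/\sqrt p\le N+\av N$, (\ref{tails}) follows. In particular, the posterior moments used here exist for large $p$.

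From now on, we argue as if $Q$ and $\tau$ were bounded. Each term so discarded is at most a power of $p$ times posterior averages of $(1+|Q|)^j1_{\{|Q|>K\}}$. Such terms have exponentially small moments, and we omit them from the inequalities.

\medskip\noindent\textbf{Step 2: posterior concentration.} \emph{We have}
\begin{gather}
\Eb|d_n|^2\lesssim1,\qquad\Eb|C_n|^2\lesssim p,\qquad\Eb|m_{n+1}-m_n|^2\lesssim1/p,\label{b1}\\
\Eb\rho_n\lesssim p^{-5/8},\quad\text{where }\rho_n=\Var_nQ+|\av{\varphi\delta}|^2/p+|C_n|^2/p^2.\label{b2}
\end{gather}
\emph{Moreover, $|\kappa_n|$ is at most the sum of a term bounded in $L^2(\Eb)$ and a term tending to $0$ in $L^1(\Eb)$.}

Put $x=x_{n+1}$, $\xi=\delta_n'x$ and $r=y_{n+1}-\av\beta_n'x=\eps_{n+1}+\xi$. Given $\F_n$ and $x$, the variable $r$ has density $\av{f(r-\xi)}_n$. For a function $F$ of $\beta$ and the data,
\begin{equation}\label{bayes}
\av F_{n+1}=\av{Ff(r-\xi)}_n\big/\av{f(r-\xi)}_n,
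\end{equation}
where $x$ and $r$ are held fixed on the right.

For $F$ depending only on $\beta$ and $\F_n$, define the gain
$$G_n(F)=\E\big[|\av F_{n+1}-\av F_n|^2\,\big|\,\F_n\big].$$
Since $f$ is bounded, $G_n(F)\gtrsim\E_x\int|\Cov_n(F,f(r-\xi))|^2dr$. Apply Plancherel's identity in $r$ and use $\hat f>0$. Then project onto the constant and linear functions of $x$. With $e_\omega=e^{-\omega'Q\omega/2}$, this gives
\begin{equation}\label{gain}
G_n(F)\gtrsim\int_{|\omega|\le1}\Big\{|\Cov_n(F,e_\omega)|^2+\frac1p\big|\av{(F-\av F)\,e_\omega\,\delta\omega}\big|^2\Big\}d\omega.
\end{equation}
We use (\ref{gain}) three times. Each time, we also use that the $L^2$ norm of a quadratic form in $\omega$ controls its coefficients.

\emph{(a) The entries of $\beta$.} The $d_n$ are martingale increments, so $\sum_n\E|d_n|^2\lesssim p$ by Step 1. Sum (\ref{gain}) over the entries of $\beta$. Since $e_\omega\gtrsim1$ and the Frobenius norm is monotone on positive semidefinite matrices,
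$$p\,\E[|d_n|^2\,|\,\F_n]\gtrsim\int_{|\omega|\le1}|\av{e_\omega\,\delta\omega\omega'\delta'}|^2d\omega\gtrsim|C_n|^2.$$
In the last step, the diagonal blocks of $C_n$ control the others. This proves the first two bounds in (\ref{b1}).

\emph{(b) The entries of $Q_l$, for $l\le n$.} Let $q=\omega'Q_n\omega$. Writing a covariance in terms of two independent copies gives $|\Cov_n(q,e^{-q/2})|\gtrsim\Var_nq$. Replace $Q_n$ by $Q_l$ in the first argument, and apply the Cauchy--Schwarz inequality and (\ref{gain}). We get
$$\Var_nQ_n\lesssim G_n(Q_l)^{1/2}+\Var_n(Q_l-Q_n).$$
With $d=\av\beta_n-\av\beta_l$, the last term is $\lesssim|C_n||d|^2/p^2$.

Now average over $n$ and over $0\le n-l<\lambda$, where $\lambda\le cp$ and $c$ is small. By (a), $|d|^2$ has mean $\lesssim\lambda$. As $|d|^2\lesssim p$, its square has mean $\lesssim p\lambda$. Also $\sum_{n\ge l}\E G_n(Q_l)\le\E\Var_lQ_l$, by orthogonality of martingale increments. Hence
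$$\Eb\Var_nQ_n\lesssim\big(\lambda^{-1}\Eb{}'\Var_nQ_n\big)^{1/2}+\sqrt\lambda/p,$$
where $\Eb{}'$ refers to a slightly larger interval. Taking $\lambda\asymp p$ gives the bound $p^{-1/2}$ on every interval. A second application, with $\lambda\asymp p^{3/4}$, gives $\Eb\Var_nQ_n\lesssim p^{-5/8}$.

\emph{(c) The function $\varphi_n$.} Let $z=\E e^{itg(\eps)/\sqrt p}=1+O(1/p)$. Then $m_n/z^n$ is a martingale, bounded for $n\in p\mathcal J$. This gives the last bound in (\ref{b1}). As $|\varphi_{n+1}-\varphi_n|\lesssim p^{-1/2}$, it also gives $\Eb G_n(\varphi_n)\lesssim1/p$. Expanding $e_\omega$ around $Q=\tau$ in (\ref{gain}), and using $|C_n|\lesssim p$, we obtain
$$|\Cov_n(\varphi,Q)|\lesssim G_n(\varphi)^{1/2}+\Var_nQ,\qquad|\av{\varphi\delta}|^2/p\lesssim G_n(\varphi)+\Var_nQ.$$
The remaining claims follow.

\medskip\noindent\textbf{Step 3: adding one observation.} Take finitely many real numbers $t_a$, possibly zero. Let $\varphi_a,m_a,\kappa_a$ be the corresponding quantities at time $n$, and mark time $n+1$ by a superscript $+$. Let each $h_a$ be a polynomial in $\xi$ and $g(r-\xi)$. Let $s_0(\xi)$ be the score for $\tau$ in $\mathcal N(0,\tau)$, so that $\bar s_0=s$, and put
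$$\zeta_a=\kappa_a\cdot s_0(\xi)+it_am_ag(\eps).$$
\emph{With $\tau=\tau_n$, and up to an error $o(p^{-1/2})$ in $L^1(\Eb)$,}
\begin{equation}\label{cavity}
\E\Big[\prod_a\av{\varphi_a^+h_a}_{n+1}\Big|\F_n\Big]=\E_\tau\Big[\prod_am_a\bar h_a+\frac1{\sqrt p}\sum_a\overline{\zeta_ah_a}\prod_{c\ne a}m_c\bar h_c\Big].
\end{equation}

We have $\varphi_a^+=\varphi_a(1+it_ag(r-\xi)/\sqrt p)+O(1/p)$, and $gh_a$ is again an admissible function. Since $\Eb|\kappa_a|\lesssim1$, it suffices to prove (\ref{cavity}) with $\varphi_a$ in place of $\varphi_a^+$ and without the second term of $\zeta_a$.

Fix $r$ and drop the index $a$. Put
$$u(\xi)=h\,\frac{f(r-\xi)}{f(r)},\qquad U(Q)=\int u\,d\mathcal N(0,Q),\qquad A(x)=\av{\varphi\,u(\delta'x)}_n.$$
By (\ref{ratio}), the derivatives of $u$ and $U$ grow at most polynomially, uniformly in $r$. Taylor's formula gives
\begin{equation}\label{mean}
\E_xA=\av{\varphi U(Q)}=mU(\tau)+p^{-1/2}\kappa\cdot\nabla U(\tau)+O(\Var_nQ).
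\end{equation}
Two applications of the Gaussian Poincar\'e inequality give
$$\Var_xA\le|\E_x\nabla A|^2/p+\E_x|\nabla^2A|^2/p^2.$$
Here $\E_x\nabla A=\av{\varphi\,\delta\int\nabla u\,d\mathcal N(0,Q)}$. Replacing $Q$ by $\tau$ shows that the first term is $\lesssim|\av{\varphi\delta}|^2/p+\Var_nQ$. For independent posterior copies $\delta^1,\delta^2$, the second term is $\lesssim\av{|(\delta^1)'\delta^2|^2}/p^2\lesssim|C_n|^2/p^2$. Therefore
\begin{equation}\label{msq}
\E_x|A-mU(\tau)|^2\lesssim\rho_n.
\end{equation}

Let $A_*$ be the function $A$ for $\varphi=h=1$. By (\ref{bayes}), the expectation to be computed is
$$\int f(r)\,\E_x\Big[A_*\prod_a(A_a/A_*)\Big]dr.$$
Expand the bracket to first order around the point where each $A$ equals its $mU(\tau)$. By (\ref{mean}), the constant and linear terms give the required expression, up to $O(\Var_nQ)$.

By (\ref{ratio}) and Jensen's inequality, $A_*\gtrsim(1+\av{|\xi|})^{-\nu-k}$. So the remainder is at most $\sum|A-mU(\tau)|^2$ times a factor whose $x$-moments are all bounded, uniformly in $r$. The $A$'s also have bounded moments. H\"older's inequality and (\ref{msq}) then bound the mean remainder by a sum of terms $O(\rho_n^{9/10})$. By (\ref{b2}), this is $O(p^{-9/16})$ in $L^1(\Eb)$, which proves (\ref{cavity}).

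\medskip\noindent\textbf{Step 4: the limit of $\tau_n$.} \emph{We have $\tau_n-\tau_{\gamma_n}I_k\to0$ in $\Eb$-probability.}

Let $W_n=\sum_{i\le n}(\eps_i-\av{\eps_i})(\eps_i-\av{\eps_i})'=\delta'X'X\delta$. The matrix $X\delta$ is a function of $(\col X,\eps)$. Given $(\col X,\eps)$, the restriction of $pXX'$ to $\col X$ is a standard Wishart matrix with $n$ degrees of freedom. Hence, for $\omega\ne0$, the ratio $\omega'W_n\omega/\omega'Q_n\omega$ is $\chi^2_{n-p+1}$ and independent of $(\col X,\eps)$. It follows that
\begin{equation}\label{wishart}
\E[Q_n|\col X,\eps]=\frac{W_n}{n-p-1},\qquad\E\Big|\frac{\av{W_n}}{n-p}-\tau_n\Big|\to0.
\end{equation}
The posterior of the error matrix lives on a translate of $(\col X)^k$, and its log-density has bounded Hessian. By the Cram\'er--Rao inequality, its covariance on that space is at least $c\,{\rm Id}$. Thus $\av{W_n}\succeq cpI_k$, and $\tau_n$ stays away from the singular matrices in probability.

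By Step 2, $\tau_{n+1}-\tau_n=\av{Q_n}_{n+1}-\av{Q_n}_n-d_n'd_n/p$ tends to $0$ in $L^1(\Eb)$. Let $\chi$ be bounded and Lipschitz. Use (\ref{wishart}) at time $n+1$ and exchangeability, and then (\ref{cavity}) and (\ref{tweedie}):
\begin{align*}
\Eb[\chi(\gamma_n,\tau_n)(1-\gamma_n)\tau_n]&=\Eb[\chi(\gamma_n,\tau_n)\Cov_{n+1}(\xi)]+o(1)\\
&=\Eb[\chi(\gamma_n,\tau_n)(\tau_n-\tau_nJ(\tau_n)\tau_n)]+o(1).
\end{align*}
So every weak limit of $(\gamma_n,\tau_n)$ is carried by the positive definite solutions of $\tau J(\tau)=\gamma I_k$. Lemma \ref{fixed} gives the claim.

In the $p^{-1/2}$ term of (\ref{cavity}), the coefficients of $\kappa_a$ and $m_a$ are continuous in $\tau$. By the bound on $\kappa$ in Step 2, we may replace $\tau_n$ there by $\tau_{\gamma_n}I_k$. The leading term will vanish identically in both applications below.

\medskip\noindent\textbf{Step 5: a differential equation.} For $t=(t_0,\dots,t_j)$, put
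$$\Psi_n(t)=\E\prod_{a=0}^jm_a,\qquad\Pi_a=\prod_{c\ne a}m_c,\qquad K_a=\E[\kappa_a\Pi_a].$$
Write $\approx$ when the absolute difference, averaged over $n\in p\mathcal J$, tends to $0$. In this step, $\gamma=\gamma_n$, $\tau=\tau_\gamma I_k$ and $b=b(g)$.

By (\ref{b1}), $\Psi_{n+1}\approx\Psi_n$. We also have $K_a^+\approx K_a$. To see this, let $F=(\varphi_a-m_a)\Pi_a$. Then $\av F_n=0$, $\av{F^+}_{n+1}=0$ and $K_a=\sqrt p\,\E[FQ_n]$, so
$$K_a^+-K_a=\sqrt p\,\E[(F^+-F)(Q_n-\tau_n)]-p^{-1/2}\E[F^+(\delta_{n+1}'d_n+d_n'\delta_{n+1})].$$
Now $\Eb|F^+-F|^2\lesssim1/p$ and $|\av{F^+\delta_{n+1}}_{n+1}|^2\lesssim|C_{n+1}|$. By Step 2, the two terms have average sizes $O(p^{-5/16})$ and $O(p^{-1/4})$.

\emph{First application of (\ref{cavity}).} By exchangeability,
$$\partial_{t_0}\Psi_{n+1}=i(n+1)p^{-1/2}\E[\av{\varphi_0^+g(\eps_{n+1})}_{n+1}\Pi_0^+].$$
Take $h_0=g$ and $h_a=1$ for $a\ge1$. For every covariance matrix $\tau$, we have $\E_\tau\bar g=0$ and $\E_\tau[s_0g]=0$. Hence
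\begin{equation}\label{ode}
\gamma\,\partial_{t_0}\Psi_{n+1}\approx-\Big(t_0\|g\|^2+\E_\tau[\bar g^2]\sum_{a\ge1}t_a\Big)\Psi_n+i\sum_{a\ge1}b\cdot K_a.
\end{equation}

\emph{Second application.} The variable $F^+$ is a function of $(\col X,\eps)$ at time $n+1$. By (\ref{wishart}) and exchangeability,
$$\frac{n-p}{n+1}K_a^+=\sqrt p\,\E\Big[\Pi_a^+\Cov_{n+1}\big(\varphi_a^+,(\xi-\av\xi_{n+1})(\xi-\av\xi_{n+1})'\big)\Big].$$
Expand this covariance as a polynomial in posterior averages, and apply (\ref{cavity}) to each monomial. Its leading term is the conditional covariance, given $R$, of the constant $m_a$ with $w=(\xi-\bar\xi)(\xi-\bar\xi)'$. This vanishes for every $R$, so the corrections from $\Pi_a^+$ drop out too. We are left with
$$(1-\gamma)K_a\approx\E\big[\Pi_a\,\E_\tau\Cov(\zeta_a,w|R)\big].$$

To evaluate the right side, we use $\E_\tau\nabla^2u(R)=2\E_\tau[u(R)s]$. The law of $\eps$ given $R=r$ is an exponential family with natural parameter $r/\tau_\gamma$. So $\Cov(g,w|R)=\tau_\gamma^2\nabla^2\bar g$, whose mean is $2\tau_\gamma^2b$. Next, $\Cov(A\cdot s_0,w|R)$ is the derivative of (\ref{tweedie}) with respect to $\tau$ in the direction $A$, at fixed $R$. It equals
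$$A-\tau_\gamma(AH+HA)+\tau_\gamma^2\nabla^2(s\cdot A),$$
whose mean is $(1-2\gamma)A+2\tau_\gamma^2\mathcal IA$. Thus
$$(1-\gamma)K_a\approx(1-2\gamma)K_a+2\tau_\gamma^2\mathcal IK_a+2\tau_\gamma^2\,it_a\Psi_nb.$$
By Lemma \ref{fixed} and continuity in $\gamma$, this gives $K_a\approx it_a\Psi_n\mathcal D^{-1}b$. Substituting in (\ref{ode}),
$$\gamma\,\partial_{t_0}\Psi_{n+1}\approx-\Big(t_0\|g\|^2+\Gamma_\gamma(g,g)\sum_{a\ge1}t_a\Big)\Psi_{n+1}.$$
Integrate from $t_0=0$ and use induction on $j$. The result is
\begin{equation}\label{gauss}
\Psi_n(t)\approx\exp\Big\{-\frac1{2\gamma_n}\Big(\|g\|^2\sum_at_a^2+\Gamma_{\gamma_n}(g,g)\sum_{a\ne c}t_at_c\Big)\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.} Return to the given sequence, with $p/n\to\gamma$. Fix $t$ and a small $\epsilon>0$. We can choose $n_-\in[(1-\epsilon)n,n]$ and $n_+\in[n,(1+\epsilon)n]$ along which the error in (\ref{gauss}) tends to $0$, both at $t$ and at each pair $(t_a,-t_a)$. For $\varphi=e^{it_aS_n}$,
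\begin{align*}
\E|\av\varphi_{n_+}-\av\varphi_n|^2&\le\E|\av\varphi_{n_+}|^2-\E|\av\varphi_{n_-}|^2\\
&=\Psi_{n_+}(t_a,-t_a)-\Psi_{n_-}(t_a,-t_a)+O(\sqrt\epsilon),
\end{align*}
because $\E|S_{n_\pm}-S_n|^2\lesssim\epsilon$. Since $\Gamma_\gamma(g,g)$ is continuous in $\gamma$, the upper limit of this bound vanishes as $\epsilon\to0$. Comparing $\Psi_n(t)$ with $\Psi_{n_+}(t)$ shows that (\ref{gauss}) holds along the given sequence, without averaging.

Now normalize by $\sqrt n$, which removes the factor $1/\gamma_n$. Put $v=\|g\|^2-\Gamma_\gamma(g,g)$ and $m(t)=\E[e^{itS}|\F_n]$. The mean of $j$ independent posterior copies of $S$ is within $\|g\|/\sqrt j$ of $T$ in $L^2$. Evaluate (\ref{gauss}) at $(t/j,\dots,t/j)$, at $(t,-t/j,\dots,-t/j)$ and at $(t,-t)$, and let $j\to\infty$. We obtain
$$\E e^{itT}\to e^{-t^2\Gamma_\gamma(g,g)/2},\qquad\E[m(t)e^{-itT}]\to e^{-t^2v/2},\qquad\E|m(t)|^2\to e^{-t^2v}.$$
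The last two limits show that $m(t)e^{-itT}\to e^{-t^2v/2}$ in $L^2$. \qed

\subsection{Proof of Lemma \ref{pilot}}

\emph{Under (D0).} Let $q=\min(1,\nu_0/3)$, and put $D(y)=\min_b\sum_i|y_i-x_i'b|^q$ for $y\in\R^n$. Let $e$ have i.i.d.\ univariate $t_{\nu_0}$ entries. Changing $e_i$ to $e_i'$ changes $D(e)$ by at most $|e_i-e_i'|^q$. So $\Var D(e)\lesssim n$, by the Efron--Stein inequality.

The objective is concave on each cell of the hyperplanes $x_i'b=e_i$. Its minimum is therefore attained at an exact fit through $p$ linearly independent rows. Given the errors in those rows, the other residuals are independent with bounded densities. Hence, for every $\lambda>0$,
$$\PP(D(e)\le cn)\le2^ne^{\lambda cn}(C\lambda^{-1/q})^{n-p}.$$
Taking $\lambda$ large and $c=1/\lambda$ shows that $\E D(e)\gtrsim n$.

The number $\E D(e)$ is a known function of $(X,\nu_0)$, and $D$ is invariant and homogeneous of degree $q$. So $(D(Yu)/\E D(e))^{2/q}$ is root-$n$ consistent for $u'\Sigma u$, for each $u\in\R^k$. Polarization gives $\hat\Sigma$.

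\emph{Under (D1).} Compute the estimator of Step 1, with an intercept, from the first $\lfloor(n+p)/2\rfloor$ observations. Choose the minimizer equivariantly, by working with the least squares residuals, and call its slope $\tilde B$. The argument of Step 1 applies after centering each $X_I$, which removes one Gaussian row. It gives $(\tilde B-B)'\Omega_n(\tilde B-B)=O_\PP(1)$.

Add independent $\mathcal N(0,I_k)$ noise to the remaining residuals $Y_i-\tilde B'x_i$. Given the first subsample, these are i.i.d.\ copies of $\mu+\Sigma^{1/2}\eps+\mathcal N(0,\tau)$, with $\tau\succeq I_k$ and $\tau=O_\PP(1)$. Their number is proportional to $n$. A regular identifiable parametric model has an estimator that is root-$n$ consistent uniformly on compact sets (Bickel \emph{et al.}, 1993, Theorem 2.5.1). The present model is smooth in $(\theta,\tau)$, so we need only check identifiability and nonsingularity.

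As $u\to\infty$, the log-modulus of its characteristic function at $u\omega$ is
$$-\tfrac12u^2\omega'\tau\omega-u\sqrt{\nu\,\omega'\Sigma\omega}+\tfrac12(\nu-1)\log u+O(1).$$
This identifies $\tau$, $\nu$ and $\Sigma$, and $\mu$ is the center of symmetry.

After standardization, a null direction of the information gives $g=-A\cdot\nabla^2f/(2f)$, where $g$ is a combination of Student scores. The right side is even and vanishes at infinity. Location scores are odd, and the $\nu$-score is unbounded. The scatter score in a direction $K$ tends to $((\nu+k)\omega'K\omega-\tr K)/2$ along a unit vector $\omega$, and this vanishes for all $\omega$ only if $K=0$. So all coefficients in $g$ vanish, and then $A=0$. \qed

\subsection{Proofs of Theorems \ref{tests}--\ref{estim}}

\noindent\textbf{Proof of Theorem \ref{tests}.} By (\ref{lin}), $\Delta_n^*(\hat\eta,\nu_0)=\Delta_n^*(\eta,\nu_0)+o_\PP(1)$. Part (i) follows from (\ref{lan}) and Le Cam's third lemma. The convergence is uniform in $B$ because $\mathcal T_n$ is invariant.

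The group of translations $Y\mapsto Y+XB$ is abelian. By the Hunt--Stein theorem (Lehmann and Romano, 2005, Section 8.5), each test $\phi_n$ has an $\F_n$-measurable counterpart $\tilde\phi_n$ with
$$\inf_B\E_{B,\theta}\phi_n\le\E_\theta\tilde\phi_n\le\sup_B\E_{B,\theta}\phi_n\quad\text{for all }\theta.$$
Along $a=-h\Gamma_{\eta\eta}^{-1}\Gamma_{\eta\nu}$, the right side of (\ref{lan}) is $h\Delta_n^*-h^2\Gamma_\gamma^*/2+o_\PP(1)$. Apply the Neyman--Pearson lemma against $h$, and against the equal mixture of $\pm h$. This gives (ii). \qed

\medskip\noindent\textbf{Proof of Theorem \ref{threshold}.} Sufficiency in (i) is Theorem \ref{tests} under (D0).

Let $g$ be the efficient score for $\nu$ in the complete sample. It is radial, has bounded derivatives, and satisfies $\|g\|^2=\Gamma_0^*$. Let $S=n^{-1/2}\sum_ig(\eps_i)$, let $\psi=-\nabla\log f$, and let $P$ be the orthogonal projection onto $\col X$. The vector field $(\sum_jP_{ij}\nabla g(\eps_j))_{i\le n}$ takes values in $(\col X)^k$. Integration by parts along this subspace shows that
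$$M=\sum_iP_{ii}\,(\psi'\nabla g-\tr\nabla^2g)(\eps_i)+\sum_{i\ne j}P_{ij}\,\psi(\eps_i)'\nabla g(\eps_j)$$
satisfies $\E[M|\F_n]=0$. The first sum has independent, centered, bounded terms. The second is orthogonal to every function of $(|\eps_i|)_{i\le n}$, because $\psi$ and $\nabla g$ are odd. Since $\sum_{i,j}P_{ij}^2=\tr P=p$,
\begin{equation}\label{M}
\E M^2\lesssim p,\qquad\E[MS]=p\,n^{-1/2}\,\E|\nabla g(\eps)|^2.
\end{equation}

Suppose that $p/n\to\gamma>0$ along a subsequence, and that tests $\phi_n$ attain the stated power. We may take $h>0$, the other case being symmetric. Along the least favorable direction of the complete sample, $\tilde\phi_n$ then attains the Neyman--Pearson bound for the likelihood ratio $\exp(hS-h^2\Gamma_0^*/2+o_\PP(1))$. This forces $\tilde\phi_n-1_{\{S>z\}}\to0$ in $L^2$, where $z=z_\alpha\sqrt{\Gamma_0^*}$. Since $\E[M\tilde\phi_n]=0$, we get $n^{-1/2}\E[M1_{\{S>z\}}]\to0$.

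On the other hand, apply the central limit theorem jointly to $S$ and the first sum in $M$. By (\ref{M}), the same quantity tends to $\gamma\E|\nabla g|^2$ times the $\mathcal N(0,\Gamma_0^*)$ density at $z$. This limit is positive, a contradiction. Hence (i) holds.

For (ii), apply (\ref{M}) conditionally on a Gaussian design. It gives
$$\E(S-T)^2\ge\E[MS]^2/\E M^2\ge cp/n.$$
Since $S^2$ is uniformly integrable, so is $T^2$. Proposition \ref{clt} now yields $\Gamma^*_\gamma\le\Gamma_\gamma(g,g)\le\Gamma_0^*-c\gamma$. Positivity was noted in Section 3.2. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{estim}.} By (\ref{lin}) and the continuity of $\Gamma(\theta)$,
$$\sqrt n(\hat\nu_*-\nu)=\Delta_n^*(\theta)/\Gamma^*_\gamma+o_\PP(1).$$
Le Cam's third lemma and invariance give the limit law. An estimator with a smaller variance would yield a one-sided test contradicting Theorem \ref{tests}(ii). \qed

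\end{document}
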